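# Minimax Recalibration of Classifiers under Every Label Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier is often recalibrated in one population and deployed in another with different class proportions. Sun, Song and Hero bounded the resulting recalibration risk, the sum of calibration and sharpness risks, for two classes with a smooth monotone calibration curve. Their bound diverges as the shift grows. We determine the minimax risk for any number $k$ of classes and every pair of source and target priors, up to a factor $C_k\log^3 n$, where $n$ is the source sample size. We assume only a multiclass form of monotonicity and that each class has at least $\log n$ expected source examples. One recalibrator, obtained from the source sample by convex programming and followed by Bayes' rule, attains this risk for every target prior. The answer has two transitions. From a balanced source, no label shift worsens the rate $n^{-2/(k+1)}$ when $k\le3$, whereas the worst shift slows it to $n^{-1/(k-1)}$ when $k\ge4$. For fixed priors, removing $r$ classes from the target slows the rate exactly when $r>(k+1)/2$.

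## 1 Introduction

A probabilistic classifier is useful for decisions when its forecasts are calibrated and sharp. Post hoc recalibration uses held-out data to achieve the first property while losing as little as possible of the second. Sun, Song and Hero [SSH23] measure both through one *recalibration risk*. For two classes and a smooth monotone calibration curve, they show that uniform-mass binning has risk $\tilde O(n^{-2/3})$.

Class proportions often change after recalibration. A rare condition may be common in a specialist clinic, or an application may involve only a few of the original classes. The usual response to this *label shift* is to recalibrate on the source and then apply Bayes' rule. If $w_j$ is the ratio of the target to the source probability of class $j$, the guarantee in [SSH23] for this procedure multiplies the source risk by $w_{\max}^3/w_{\min}^2$. It therefore says little about large shifts, and it leaves multiple classes open.

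This paper determines how much a given shift must cost. It also shows that the source recalibrator can be chosen without knowing which shift will occur.

### 1.1 Related work

**Monotone recalibration.** Isotonic regression is a standard binary recalibrator [ZE02], and its $n^{-2/3}$ squared-error rate is classical [Zha02]. Recent work bounds its calibration error without distributional assumptions [RBRS26] and studies the joint recalibration of many binary problems [LY26]. Multiclass proposals use ROC-preserving partitions [BBJ24] or cyclic monotonicity [BEW26]. Our condition is instead the weak gross substitutes property of demand theory [ABH59, BGH13]. It makes each class probability isotonic in $k-1$ odds, which relates it to multivariate isotonic regression [HWCS19].

**Adaptation to label shift.** The Bayes correction appears in [SLD02]. Its dependence on calibration is studied in [AKS20, GWBL20, PR21]. Minimax classification error for two classes with smooth densities is treated in [MSB22]. The closest result is the upper bound of [SSH23]. We know of no earlier matching bounds for the dependence of recalibration risk on the priors, even for two classes.

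**Techniques.** Constraining residuals on all intervals is the multiresolution principle of [DK01], and interval constraints also underlie the calibration bands of [DDH+23]. Lemma 1 is a variant of the box theorem of Bárány and Lehel [BL87]. Including the query in the fit is a standard leave-one-out device [HLW94]. Lemma 5 bounds an expected likelihood ratio through first-order optimality, as in the construction of e-values [GHK24]. The lower bound applies Assouad's method to perturbations of sparsemax [MA16].

### 1.2 Contributions

First, we give an explicit quantity $\Psi_n(p,q)$ that equals the minimax risk for source prior $p$ and target prior $q$, up to $C_k\log^3n$ (Theorem 1). No density or smoothness assumption is needed.

Second, we construct one source-only estimator that attains this risk for every $q$. It selects the least sharp monotone fit that is calibrated, within sampling error, on a family of bins.

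Third, we evaluate $\Psi_n$ in the main cases (Section 5).

| Setting | Minimax risk, up to logarithms |
|---|---|
| Two classes, any priors | $\min\{q_{\min},\ q_{\min}^{1/3}(w_{\max}/n)^{2/3}\}$ |
| Balanced source, worst target | $n^{-2/(k+1)}$ if $k\le3$; $\ n^{-1/(k-1)}$ if $k\ge4$ |
| Fixed priors, $1\le r\le k-2$ classes absent from the target | $n^{-2/(k+1)}+n^{-1/r}$ |
| Any source, balanced target | $\min\{1,\ (n^{-1}\prod_j (p_j/p_{\min}))^{2/(k+1)}\}$ |

### 1.3 Organization

Section 2 fixes notation, and Section 3 formulates the problem. Section 4 presents the estimator and the main theorem. Section 5 derives its consequences, and Section 6 discusses limitations. The appendices contain the proofs.

## 2 Preliminaries

### 2.1 Notation

Let $k\ge2$ and $[k]=\{1,\dots,k\}$. Write $\Delta$ for the probability simplex in $\mathbb R^k$, $e_1,\dots,e_k$ for its vertices, and $\mathcal Z$ for its relative interior. Vector inequalities and the product $\odot$ are coordinatewise. We set
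$$\langle w,m\rangle_{-i}=\sum_{j\ne i}w_jm_j .$$
The second largest entry of $q$ is $q_{[2]}$. The constant $C$ is universal, while $c_k,C_k>0$ depend only on $k$; all may change between occurrences. Unless stated otherwise, $\lesssim$ and $\asymp$ hide constants depending only on $k$.

### 2.2 Calibration and sharpness

A fixed classifier $f$ produces a score $Z=f(X)\in\mathcal Z$ for a label $Y\in\{e_1,\dots,e_k\}$. We identify a population with its law of $(Z,Y)$.

**Definition 1** (Recalibration risk [SSH23]). For $h:\mathcal Z\to\Delta$, let
$$R_P(h)=\mathbb E_P\|h(Z)-\mathbb E_P[Y\mid Z]\|_2^2 .$$

Conditioning on $h(Z)$ splits this into a calibration risk and a sharpness risk:
$$R_P(h)=\mathbb E_P\|h(Z)-\mathbb E_P[Y\mid h(Z)]\|_2^2+\mathbb E_P\|\mathbb E_P[Y\mid h(Z)]-\mathbb E_P[Y\mid Z]\|_2^2 .$$
Calibration here is conditional on the entire forecast vector. For $k=2$, the risk is twice the scalar version in [SSH23].

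## 3 Optimal recalibration under label shift

Let the source $P$ have class prior $p\in\mathcal Z$, and write $h^*(z)=\mathbb E_P[Y\mid Z=z]$.

**Definition 2** (Label shift). For $q\in\Delta$, the target $Q$ has class prior $q$ and the same class-conditional laws as $P$. The weights are $w_j=q_j/p_j$.

Some classes may be absent from the target. We assume $q_{[2]}>0$, since otherwise the target label is constant. By Bayes' rule,
$$\frac{dQ_Z}{dP_Z}=\langle w,h^*\rangle,\qquad \mathbb E_Q[Y\mid Z]=g_w(h^*(Z)),\qquad g_w(x):=\frac{w\odot x}{\langle w,x\rangle}. \tag{1}$$

**Definition 3** (Monotonicity). A map $h$ is *monotone* on $\mathcal Z_0\subseteq\mathcal Z$ if, for all $z,z'\in\mathcal Z_0$ and all nonempty $S\subsetneq[k]$,
$$\min_{i\in S}\frac{z'_i}{z_i}\ \ge\ \max_{j\notin S}\frac{z'_j}{z_j}
\quad\Longrightarrow\quad
\sum_{i\in S}h_i(z')\ \ge\ \sum_{i\in S}h_i(z). \tag{2}$$

Thus, if no class in $S$ loses odds against a class outside $S$, the probability assigned to $S$ does not fall. Our only structural assumption is the following.

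**(A)** The map $h^*$ is monotone on a set of full $P_Z$-measure.

For two classes, (A) says that the calibration curve is nondecreasing, as in assumption (A2) of [SSH23]. On the whole simplex it has a simpler form.

**Proposition 1.** *A map $h:\mathcal Z\to\Delta$ is monotone on $\mathcal Z$ if and only if $h_l(\operatorname{softmax}(u))$ is nonincreasing in $u_j$ whenever $j\ne l$.*

Examples include the identity, the temperature scalings $z\mapsto\operatorname{softmax}(T^{-1}\log z+b)$ with $T>0$, and arbitrary mixtures of these. Jumps are allowed.

For $k\ge3$, monotonicity need not survive a shift. Let $h^*=(e_1+e_2)/2$ when $z_2>z_3$ and $h^*=(e_1+e_3)/2$ otherwise. If $w_1>0$ and $w_2<w_3$, raising the second logit can raise the target probability of class 1.

**Problem 1.** Let $\mathcal P(p)$ be the set of source laws with prior $p$ that satisfy (A). Given $n$ IID examples from $P\in\mathcal P(p)$, find a recalibrator with the smallest worst-case expected target risk.

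We first treat $w$ as known and estimate it in Section 5.2.

## 4 Recalibration via least-sharp monotone fitting

### 4.1 Algorithm

**Definition 4** (Odds interval). For $x,y\in\mathcal Z$, the bin $[x,y]$ consists of the scores $z$ for which every ratio $z_i/z_j$ lies between $x_i/x_j$ and $y_i/y_j$, endpoints included.

Let $n\ge3$, and put
$$n_0=\lfloor n/2\rfloor,\qquad L=10\log n,\qquad \varepsilon=1/\log n .$$
To evaluate the recalibrator at a query score $z$, proceed as follows.

1. Let $I_1$ index $n_0$ labeled source examples. Let $I_2$ index $n_0-1$ other source scores together with $Z_0:=z$. Define inflated class frequencies
$$\hat p_i=\frac1{n_0}\Big(2\sum_{s\in I_1}Y_{s,i}+8L\Big).$$

2. Consider vectors $\theta_s\in\Delta$, for $s\in I_1\cup I_2$, subject to three constraints.

   **(C1)** Condition (2) holds for every pair of indices, with $\theta_s$ as the value at $Z_s$.

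   **(C2)** For each class $i$ and each bin $A=[Z_s,Z_{s'}]$ with $s,s'\in I_2$,
   $$\Bigg|\Big(\sum_{r\in I_1:\,Z_r\in A}\theta_{r,i}\Big)^{1/2}-\Big(\sum_{r\in I_1:\,Z_r\in A}Y_{r,i}\Big)^{1/2}\Bigg|\le\sqrt L .$$

   **(C3)** For each class $i$, $\ \sum_{s\in I_2}\theta_{s,i}\le n_0\hat p_i$.

3. With $\bar\theta_{s,i}=\theta_{s,i}+1/n$, maximize
$$F(\bar\theta)=\frac1{n_0}\sum_{s\in I_2}\sum_{i,j\in[k]}
\Big(\frac{\bar\theta_{s,i}}{\hat p_i}\Big)^{\varepsilon}
\Big(\frac{\bar\theta_{s,j}}{\hat p_j}\Big)^{1-\varepsilon}.$$
Take the maximizer $\theta$ of least Euclidean norm. If the constraints are infeasible, make every $\theta_s$ uniform.

4. Output $\hat h(z)=\bar\theta_0/(1+k/n)$.

The objective is concave, and the feasible set is described by $O(kn^2)$ convex constraints. The terms of $F$ measure the overlap between the fitted class-conditional score distributions. Maximizing $F$ therefore separates the classes only as far as the data require. The algorithm uses neither $p$ nor $q$.

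### 4.2 Theoretical guarantees

For $m\in[0,\infty)^k$ and $t,\mu>0$, define
$$N(m,t)=\min_{o\in[k]}\prod_{j\ne o}\Big(1+\frac{m_j}{t}\Big),
\qquad m_j(\mu)=\min\Big\{p_j,\frac{\mu}{w_j}\Big\},$$
with $\mu/0=\infty$. Call $(i,\mu,t)$ *admissible* if
$$0<\mu\le q_{[2]},\qquad 0<t\le m_i(\mu),\qquad nt^2\le m_i(\mu)\,N(m(\mu),t).$$
Set
$$\Psi_n(p,q)=\sup_{(i,\mu,t)\ \mathrm{admissible}}\frac{(w_it)^2}{\mu}. \tag{3}$$

**Theorem 1** (Minimax risk under label shift). *Let $p\in\mathcal Z$.*

*(a) Suppose $n\ge3$ and $np_{\min}\ge\log n$. For every $P\in\mathcal P(p)$ and every target prior $q$,*
$$\mathbb E\,R_Q(g_w\circ\hat h)\le C_k\,\Psi_n(p,q)\log^3n .$$

*(b) For every $n\ge1$, every $q$, and every estimator $\tilde h$ based on $n$ source examples,*
$$\sup_{P\in\mathcal P(p)}\mathbb E\,R_Q(\tilde h)\ge c_k\,\Psi_n(p,q).$$
*This holds even if $\tilde h$ knows $p$ and $q$ and also receives up to $n/w_{\max}$ labeled target examples. It also holds if $h^*$ must be monotone on all of $\mathcal Z$.*

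**Remark 1.** Part (b) does not restrict $\tilde h$ to the form $g_w\circ h$. Recalibrating once and then correcting the prior therefore loses at most a factor $C_k\log^3n$ against any procedure designed for that target.

**Interpretation of the rate.** Consider a region with source class masses $m(\mu)$, and hence target mass of order $\mu$. Monotonicity allows a perturbation of class $i$ of total mass $t$ to be divided among about $N(m(\mu),t)$ independent bins. The last admissibility condition says that the sample cannot detect the perturbation in any one bin. The target risk is then of order $(w_it)^2/\mu$. Classes that are absent from the target still contribute to the number of bins, which explains why removing them can slow the rate.

**Proof sketch of Theorem 1.** Along an odds interval, the increments of two monotone maps cannot cancel. If the sum of the fit and the truth is nearly equal at the endpoints, both are nearly constant in between. Moreover, any finite set of scores has a constant fraction of its points in one such interval. Together with (C2), these facts show that every set of erroneous predictions satisfies the last admissibility condition, up to a logarithm (Lemma 4).

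Underestimating a class that dominates the target can still be very costly. Optimality for $F$ bounds the fitted likelihood ratios on average, which controls this cost for all weights at once (Lemma 5). A dyadic decomposition then proves (a). For (b), we realize each admissible triple by a family of monotone maps.

## 5 The cost of label shift

### 5.1 Explicit rates

**Corollary 1** (Two classes). *If $k=2$, then*
$$\Psi_n(p,q)\asymp\min\{q_{\min},\ q_{\min}^{1/3}(w_{\max}/n)^{2/3}\}.$$

**Comparison with [SSH23].** Take a balanced source and a target with a rare class. The earlier bound has order $q_{\min}^{-2}n^{-2/3}$ and requires smoothness. The minimax risk has order at most $q_{\min}^{1/3}n^{-2/3}$, up to logarithms, without smoothness. It decreases as this shift becomes more extreme.

**Corollary 2** (Dependence on the weight ratio). *Let $k\ge3$ and $\kappa=w_{\max}/w_{\min}\in[1,\infty]$. Then*
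$$\Psi_n(p,q)\lesssim w_{\max}\,\min\{\kappa,n^{1/(k-1)}\}^{\frac{k-3}{k+1}}\;n^{-\frac2{k+1}} .$$
*The reverse inequality holds if $\kappa\le n^{1/(k-1)}$, class 1 has the largest weight and target prior, and every other class has $w_j=w_{\min}$ and $p_j\ge1/(2k)$.*

Combining Corollaries 1 and 2, a uniform source prior gives
$$\sup_q\Psi_n(p,q)\asymp
\begin{cases}n^{-2/(k+1)},&k\le3,\\ n^{-1/(k-1)},&k\ge4.\end{cases}$$
For $k\ge4$, the worst target here depends on $n$. The next result shows that a fixed target can also change the exponent.

**Corollary 3** (Absent classes). *Fix $p$ and $q$, and suppose exactly $r\le k-2$ entries of $q$ vanish. With constants depending on $p$ and $q$,*
$$\Psi_n(p,q)\asymp
\begin{cases}n^{-2/(k+1)},&r\le(k+1)/2,\\ n^{-1/r},&r>(k+1)/2.\end{cases}$$

For example, deploying a ten-class model on two of its classes changes the rate from $n^{-2/11}$ to $n^{-1/8}$. This happens although a constant fraction of the source sample comes from those two classes.

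**Corollary 4** (Imbalanced source). *If $q$ is uniform, then*
$$\Psi_n(p,q)\asymp\min\Bigg\{1,\ \Big(\frac1n\prod_{j=1}^k\frac{p_j}{p_{\min}}\Big)^{2/(k+1)}\Bigg\}.$$

The required sample size thus grows with the product of the imbalance ratios, which can far exceed the largest one.

### 5.2 Estimated priors

Let $\hat q$ be the empirical frequencies of $n_Q$ target labels. Let $B_j$ count class $j$ among $n$ further source labels, and set $\hat w_j=\hat q_j(n+1)/(B_j+1)$.

**Proposition 2.** *Assume the conditions of Theorem 1(a), and suppose $n_Qq_j\ge1$ whenever $q_j>0$. Then*
$$\mathbb E\,R_Q(g_{\hat w}\circ\hat h)\le C_k\Big(\Psi_n(p,q)\log^3n+\frac1{n_Q}+\frac{w_{\max}}n\Big).$$

The target term contains no factor $1/q_{\min}$. By Lemma 7, the last term is at most $\Psi_n$ whenever $w_{\max}/n\le q_{[2]}$.

## 6 Discussion

Under monotonicity, recalibration followed by Bayes' rule is nearly minimax for every label shift, provided the first stage is chosen appropriately. The cost depends on the two priors through (3), and its behavior changes qualitatively beyond three classes.

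Three limitations remain. The bounds differ by $\log^3n$. The constant in Lemma 1 is exponential in $k!$, so the results describe rates for fixed $k$, and we make no claim about practical performance. Finally, the matching lower bound covers at most $n/w_{\max}$ target examples. With more target data, their scores may help estimate the recalibration map itself, and we have not determined the optimal risk in that regime.

## A Proof of Proposition 1

Write $H=h\circ\operatorname{softmax}$. If $z'$ results from $z$ by raising logit $j$, then the ratio $z'_l/z_l$ is minimal at every $l\ne j$. Applying (2) with $S=[k]\setminus\{l\}$ proves necessity.

Conversely, assume the premise of (2). Choose logits $u,u'$ for $z,z'$ such that $u'\ge u$ on $S$ and $u'\le u$ off $S$. Let $y$ be their coordinatewise minimum. For $i\in S$, the vector $y$ arises from $u$ by lowering coordinates other than $i$, so $H_i(y)\ge H_i(u)$. Likewise, $H_j(y)\ge H_j(u')$ for $j\notin S$. Summing gives
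$$1\ge\sum_{i\in S}H_i(u)+1-\sum_{i\in S}H_i(u'),$$
which is the conclusion of (2). ∎

## B Proof of Theorem 1(a)

Draw the query $Z_0$ independently from $P_Z$, and write $h_s=h^*(Z_s)$. Almost surely, $(h_s)$ satisfies (C1). The hypotheses imply $p_{\min}\ge1/n$ and $k\le n$. The fit depends on the scores only through finitely many comparisons of odds, so it is measurable.

We repeatedly use that $N(m,t)$ is nondecreasing in $m$, nonincreasing in $t$, and invariant under a common rescaling of $(m,t)$.

### B.1 Geometry of the bins

For an ordering $\sigma$ of the classes, write $x\preceq_\sigma y$ if $y_i/x_i$ is nonincreasing along $\sigma$. This is a partial order on $\mathcal Z$, and any two scores are comparable for some $\sigma$. By Definition 4, if $x\preceq_\sigma y$, then
$$z\in[x,y]\iff x\preceq_\sigma z\preceq_\sigma y. \tag{4}$$

**Lemma 1.** *For any nonempty finite family of scores $(Z_s)_{s\in E}$, there are $s,s'\in E$ such that $[Z_s,Z_{s'}]$ contains at least $c_k|E|$ members of the family.*

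*Proof.* We first show that among any $K=2^{k!}+1$ scores, one lies in the interval spanned by two others. This is immediate if two coincide.

Otherwise, give each score the mark $\sigma$ whenever another of the scores precedes it in $\preceq_\sigma$. Two scores $z,y$ have the same set of marks. Choose $\sigma$ with $z\preceq_\sigma y$. Then $y$ has the mark $\sigma$, so $z$ does too. Hence some third score $x$ satisfies $x\preceq_\sigma z\preceq_\sigma y$.

Now draw $K$ members of the family independently and uniformly. By symmetry and a union bound over triples, the second lies in the interval spanned by the first and third with probability at least $K^{-3}$. Some choice of endpoints therefore works with $c_k=K^{-3}$. ∎

**Lemma 2.** *Suppose $(\theta_s)$ and $(h_s)$ satisfy (C1), and put $b_s=\theta_s+h_s$. If $Z_r\in[Z_s,Z_{s'}]$, then*
$$\max\{\|\theta_r-\theta_s\|_\infty,\ \|h_r-h_s\|_\infty\}\le\tfrac12\|b_{s'}-b_s\|_1 .$$

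*Proof.* Choose $\sigma$ with $Z_s\preceq_\sigma Z_{s'}$. For each initial segment $S$ of $\sigma$, (4) and (C1) give
$$0\le\sum_{i\in S}(\theta_{r,i}-\theta_{s,i})
\le\sum_{i\in S}(\theta_{s',i}-\theta_{s,i})
\le\sum_{i\in S}(b_{s',i}-b_{s,i})
\le\tfrac12\|b_{s'}-b_s\|_1 .$$
Every coordinate of $\theta_r-\theta_s$ is a difference of two consecutive such partial sums. The same argument applies to $h$. ∎

### B.2 A high-probability event

For a bin $A$, let $n_1(A)$ and $n_2(A)$ count its scores indexed by $I_1$ and $I_2$.

**Lemma 3.** *There is an event $\mathcal G$ of probability at least $1-10kn^{-8}$ on which:*

1. *$(h_s)$ satisfies (C1)–(C3);*
2. *$\hat p\le Cp$;*
3. *$n_2(A)\le2n_1(A)+10L$ for every bin in (C2).*

*Proof.* If $T$ is a sum of independent $[0,1]$-valued variables, Chernoff's bound and the inequality $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ give
$$\Pr\big(|\sqrt T-\sqrt{\mathbb ET}|>\sqrt L\big)\le2e^{-L}. \tag{5}$$
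Applying (5) conditionally on all scores shows that $(h_s)$ satisfies (C2).

Next apply (5) to $\sum_{I_1}Y_{s,i}$ and $\sum_{I_2}h_{s,i}$, both of mean $n_0p_i$. This gives
$$\sum_{s\in I_2}h_{s,i}\le2\sum_{s\in I_1}Y_{s,i}+8L=n_0\hat p_i\le4n_0p_i+12L\le Cn_0p_i .$$

Finally, condition on the endpoints of a bin $A$. The count of the other $I_2$-scores in $A$ has mean at most that of $n_1(A)$. Two applications of (5) yield
$$n_2(A)\le2+\big(\sqrt{n_1(A)}+2\sqrt L\big)^2\le2n_1(A)+10L .$$
A union bound completes the proof. ∎

### B.3 Conditional bounds on the fit

From now on, $\theta$ is the solution selected by the algorithm.

**Lemma 4** (Size of an error set). *On $\mathcal G$, the following holds for every class $i$, every $\gamma>0$, and every nonempty $E\subseteq I_2$ on which $|\theta_{s,i}-h_{s,i}|\ge\gamma$. With*
$$m=\frac1{n_0}\sum_{s\in E}(\theta_s+h_s),\qquad t=\frac{\gamma|E|}{n_0},$$
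*we have $t\le m_i$ and $nt^2\le C_kL\,m_iN(m,t)$.*

*Proof.* Put $b_s=\theta_s+h_s$ and $a=|E|^{-1}\sum_{s\in E}b_s$. Then $a_i\ge\gamma$, so $t\le m_i$. By Markov's inequality, at least half of $E$ satisfies $b_s\le2ka$.

Let $o$ attain the minimum defining $N(a,\gamma)$. Group these indices by the integers $\lfloor4kb_{s,j}/\gamma\rfloor$ for $j\ne o$. There are at most $(8k^2)^{k-1}N(a,\gamma)$ groups. The coordinates of each $b_s$ sum to 2, so any two indices in one group satisfy $\|b_s-b_{s'}\|_1\le\gamma/2$.

Apply Lemma 1 to the largest group. We obtain a bin $A=[Z_s,Z_{s'}]$, with both endpoints in that group, such that
$$|E|\le C_kN(a,\gamma)\,n_2(A). \tag{6}$$
By Lemma 2, whenever $Z_r\in A$, the difference $\theta_{r,i}-h_{r,i}$ has the same sign as at $s$ and magnitude at least $\gamma/2$. Moreover, $b_{r,i}\le2ka_i+\gamma/2\le3ka_i$.

Let $T$ and $T'$ be the sums of $\theta_{r,i}$ and $h_{r,i}$ over $r\in I_1$ with $Z_r\in A$. Both families satisfy (C2), so
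$$\frac{\gamma\,n_1(A)}2\le|T-T'|\le2\sqrt L\,\big(\sqrt T+\sqrt{T'}\big)\le2\sqrt{6kL\,a_i\,n_1(A)} .$$
Thus $n_1(A)\le96kLa_i/\gamma^2$. Since $a_i/\gamma^2\ge1$, Lemma 3 and (6) give
$$|E|\gamma^2\le C_kL\,a_iN(a,\gamma).$$
Multiply by $|E|/n_0$, and use $n\le3n_0$ and $N(a,\gamma)=N(m,t)$. ∎

**Lemma 5** (Fitted likelihood ratios). *On $\mathcal G$, for every class $j$,*
$$\frac1{n_0}\sum_{s\in I_2}\bar\theta_{s,j}\sum_{i=1}^k\frac{h_{s,i}}{\bar\theta_{s,i}}\le C_kL\,p_j .$$

*Proof.* Put $\xi_{s,i}=\bar\theta_{s,i}/\hat p_i$. The function $F$ is increasing and homogeneous of degree one. Since $(h_s)$ is feasible, first-order optimality and Euler's identity give
$$\langle\nabla F(\bar\theta),h\rangle\le\langle\nabla F(\bar\theta),\theta\rangle\le F(\bar\theta)
\le\frac k{n_0}\sum_{s\in I_2}\sum_i\xi_{s,i}\le2k^2 .$$
The last two steps use the weighted AM–GM inequality, (C3), and $\hat p_i\ge1/n$. Keeping only some of the nonnegative terms on the left yields
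$$\frac\varepsilon{n_0}\sum_{s\in I_2}\sum_i\frac{h_{s,i}}{\hat p_i}\Big(\frac{\xi_{s,j}}{\xi_{s,i}}\Big)^{1-\varepsilon}\le2k^2 .$$
Both $\bar\theta_{s,i}$ and $\hat p_i$ lie in $[1/n,C]$. Hence $(\xi_{s,j}/\xi_{s,i})^\varepsilon\le(Cn^2)^{1/\log n}\le C$, and we may replace the exponent $1-\varepsilon$ by 1 at constant cost. Multiplying by $\hat p_j/\varepsilon\le CLp_j$ proves the claim. ∎

### B.4 From source errors to target risk

**Lemma 6.** *Let $h\in\Delta$ and $y\in(0,\infty)^k$. Put*
$$\ell=\langle w,h\rangle\,\|g_w(h)-g_w(y)\|_2^2,\qquad
v=h+y+\frac{\langle w,h\rangle}{\langle w,y\rangle}\,y,$$
*with $\ell=0$ if $\langle w,h\rangle=0$. Then*
$$\ell\le36k\sum_iw_i^2(h_i-y_i)^2\,\frac{\langle w,v\rangle_{-i}}{\langle w,v\rangle^2}.$$

*Proof.* Write $U=\langle w,h\rangle$ and $W=\langle w,y\rangle$, with $U_{-i},W_{-i}$ defined accordingly, and let $d_i=w_i|h_i-y_i|$. We may assume $U>0$. We have
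$$g_w(h)_i-g_w(y)_i=\frac1{UW}\sum_{j\ne i}w_iw_j(h_iy_j-h_jy_i).$$
The bracket equals both $(h_i-y_i)y_j-(h_j-y_j)y_i$ and $(h_i-y_i)h_j-(h_j-y_j)h_i$. Therefore
$$\|g_w(h)-g_w(y)\|_1\le\frac2{UW}\min\Big\{\sum_id_iW_{-i},\ \sum_id_iU_{-i}\Big\}.$$
By Cauchy–Schwarz, the two choices give
$$\ell\le4k\sum_id_i^2\,\frac{(U/W)W_{-i}}{U^2}
\qquad\text{and}\qquad
\ell\le4k\sum_id_i^2\,\frac{U_{-i}}{W^2}.$$
Both numerators are at most $\langle w,v\rangle_{-i}$. Use the first bound if $U\ge W$ and the second otherwise, noting that $\langle w,v\rangle=2U+W\le3\max\{U,W\}$. ∎

**Lemma 7.** *Let $\lambda\ge1$, and suppose $0<m\le\lambda p$, $\ 0<t\le m_i$, and $nt^2\le\lambda m_iN(m,t)$. Then*
$$(w_it)^2\,\frac{\langle w,m\rangle_{-i}}{\langle w,m\rangle^2}\le k\lambda\,\Psi_n(p,q).$$
*If $np_{\min}\ge1$, then also $\Psi_n(p,q)\ge\min\{q_{[2]},w_{\max}/n\}\ge q_{[2]}/n$.*

*Proof.* Dividing $(m,t)$ by $\lambda$ reduces the first claim to $\lambda=1$. Let $l$ maximize $w_jm_j$, and let $\mu$ be the second largest of these numbers. Then $0<\mu\le q_{[2]}$. Put $\alpha=\mu/(w_lm_l)\le1$, and obtain $m'$ from $m$ by multiplying its $l$-th entry by $\alpha$. We have $m'\le m(\mu)$.

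If $i\ne l$, take $t'=\sqrt\alpha\,t$. Then $N(m',t')\ge\alpha N(m,t)$, so $(i,\mu,t')$ is admissible. Its value in (3) is $(w_it)^2/(w_lm_l)\ge(w_it)^2/\langle w,m\rangle$.

If $i=l$, take $t'=\alpha t$. Then $N(m',t')\ge N(m,t)$, so $(i,\mu,t')$ is again admissible. Its value is $(w_it)^2\mu/(w_lm_l)^2$, and $\mu\ge\langle w,m\rangle_{-i}/k$. This proves the first claim.

For the second, take $i$ with $w_i=w_{\max}\ge1$ and $\mu=\min\{q_{[2]},w_{\max}/n\}$. Then $t=m_i(\mu)=\mu/w_i\le1/n$ gives an admissible triple of value $\mu$. ∎

### B.5 Completing the proof

Fix $q$. For $s\in I_2$, let $\ell_s$ and $v_s$ be given by Lemma 6 with $(h,y)=(h_s,\bar\theta_s)$. The algorithm is equivariant under permutations of $I_2$, whose scores are IID. By (1),
$$\mathbb E\,R_Q(g_w\circ\hat h)=\mathbb E\,\ell_0=\mathbb E\,\frac1{n_0}\sum_{s\in I_2}\ell_s. \tag{7}$$

**Step 1. Total masses.** Work on $\mathcal G$. We have $\langle w,h_s\rangle/\langle w,\bar\theta_s\rangle\le\sum_ih_{s,i}/\bar\theta_{s,i}$. Hence (C3) and Lemmas 3 and 5 give
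$$\frac1{n_0}\sum_{s\in I_2}v_s\le C_kL\,p. \tag{8}$$

**Step 2. Dyadic decomposition.** Fix a class $i$, and define
$$\gamma_s=\max\{|\theta_{s,i}-h_{s,i}|,1/n\}\in[1/n,1],
\qquad V_s=\langle w,v_s\rangle\in[w_{\max}/n,\,4w_{\max}].$$
Partition $I_2$ into at most $CL^2$ nonempty sets $E$ on which $\gamma\le\gamma_s<2\gamma$ and $V\le V_s<2V$, where $\gamma\in\{1/n,2/n,4/n,\dots\}$. For one such set, put
$$m=\frac1{n_0}\sum_{s\in E}v_s,\qquad t=\frac{\gamma|E|}{n_0}.$$

These satisfy the hypotheses of Lemma 7 with $\lambda=C_kL$. The bound on $m$ is (8). If $\gamma>1/n$, the other hypotheses follow from Lemma 4 and $v_s\ge\theta_s+h_s$. If $\gamma=1/n$, they follow from $v_{s,i}\ge1/n$, which gives $nt^2\le t\le m_i$.

On $E$ we have $|\bar\theta_{s,i}-h_{s,i}|\le4\gamma$. Also, $\langle w,m\rangle\le2V|E|/n_0$. Thus
$$\frac1{n_0}\sum_{s\in E}w_i^2(\bar\theta_{s,i}-h_{s,i})^2\frac{\langle w,v_s\rangle_{-i}}{V_s^2}
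\le64(w_it)^2\frac{\langle w,m\rangle_{-i}}{\langle w,m\rangle^2}
\le C_kL\,\Psi_n .$$
Summing over the sets and the classes, Lemma 6 gives $n_0^{-1}\sum_{s\in I_2}\ell_s\le C_kL^3\Psi_n$ on $\mathcal G$.

**Step 3. The failure event.** Let class 1 have the largest target prior, so that $w_j\le nq_{[2]}$ for $j\ne1$. Compare both forecasts in $\ell_s$ with $e_1$, using $\|x-e_1\|_2^2\le4(1-x_1)$ for $x\in\Delta$. Since $h_s\le n\bar\theta_s$ and $\|\bar\theta_s\|_1\le2$, we always have
$$\ell_s\le8\big(\langle w,h_s\rangle_{-1}+n\langle w,\bar\theta_s\rangle_{-1}\big)\le24n^2q_{[2]}\le24n^3\Psi_n .$$
The complement of $\mathcal G$ therefore contributes at most $C_k\Psi_n$ to (7). ∎

## C Proof of Theorem 1(b)

Fix an admissible triple $(i,\mu,t)$. Put $m=m(\mu)$, $M=\sum_jm_j$, and $a=m/M$. Every class has $w_jm_j\le\mu$. Since $\mu\le q_{[2]}$, at least two classes attain equality. Hence
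$$\frac\mu M\le\langle w,a\rangle_{-i}\le\langle w,a\rangle\le\frac{k\mu}M. \tag{9}$$

**Step 1. A monotone family.** Let $o$ index the largest entry of $a$. Set $\eta=t/(8kM)$ and $\gamma=2^{-k-1}\eta$. Consider the grid
$$\mathcal U=\Big\{a+\eta\sum_{j\ne o}b_j(e_j-e_o):\ b_j\in\mathbb Z,\ 0\le b_j\le m_j/t\Big\}.$$
It has $J\ge2^{-k}N(m,t)$ points, which are $\eta$-separated in $\|\cdot\|_\infty$. Because $a_o\ge1/k$ and $t\le m_i$, each $u\in\mathcal U$ satisfies
$$\tfrac78a\le u\le u+\gamma e_i\le2a. \tag{10}$$

Let $\Pi$ be Euclidean projection onto $\Delta$. It is unchanged when a constant is added to all coordinates. For $\tau\in\{0,1\}^{\mathcal U}$, define
$$\phi_\tau(x)=2^{-k}\sum_{u\in\mathcal U}\tau_u\big(\tfrac\eta2-\|x-u\|_\infty\big)_+,
\qquad
h^\tau(z)=\frac{x+\phi_\tau(x)e_i}{1+\phi_\tau(x)},\quad x=\Pi(\log z).$$
The bumps are positive on disjoint sets, so $\phi_\tau$ is $2^{-k}$-Lipschitz in $\|\cdot\|_\infty$. It vanishes unless $x_i>a_i/2$.

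To check monotonicity, raise logit $j$ at unit speed. The projection subtracts a common threshold from the logits and takes positive parts, so $x$ follows a piecewise linear path. On each piece, either $x$ is constant, or it moves at sup-norm speed at most 1 while every positive coordinate other than $j$ falls at speed at least $1/k$. For $l\ne j$, almost everywhere,
$$(1+\phi_\tau)\,\dot h^\tau_l=\dot x_l+\dot\phi_\tau\,\big(\mathbb 1\{l=i\}-h^\tau_l\big).$$
If $x_l>0$, this is nonpositive because $2^{-k}\le1/k$. If $x_l=0$, then $h_l^\tau=0$. By Proposition 1, $h^\tau$ is monotone on $\mathcal Z$.

**Step 2. Source laws with prior $p$.** Put $\beta=M/(4J)$ and $z^u=\operatorname{softmax}(u)$. Define
$$P^\tau(Z=z^u,\,Y=e_j)=\beta\big(u_j+\tau_u\gamma\,\mathbb 1\{j=i\}\big).$$
By (10), these atoms use at most $m_j/2\le p_j/2$ of the mass of class $j$. Place the remainder at $\operatorname{softmax}(e_j)$, where $h^\tau=e_j$. Then $P^\tau$ has prior $p$ and optimal recalibration map $h^\tau$. Let $Q^\tau$ be its target.

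Flipping one bit of $\tau$ changes two outcome probabilities, both in class $i$, by $\beta\gamma$. Each of them is at least $\beta a_i/2$. The $\chi^2$-divergence between the two source laws is therefore at most
$$\frac{4\beta\gamma^2}{a_i}=\frac{(M\gamma)^2}{Jm_i}\le\frac1{4n},$$
by admissibility, $M\gamma\le2^{-k}t/32$, and $J\ge2^{-k}N(m,t)$. For the target laws, this divergence is multiplied by $w_i$.

Thus $n$ source examples and at most $n/w_{\max}$ target examples have total Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

**Step 3. The cost of one bit.** By (9) and (10), $Q^\tau(Z=z^u)\ge\mu/(8J)$. For $0\le s\le\gamma$,
$$\frac d{ds}\,g_w(u+se_i)_i=\frac{w_i\langle w,u\rangle_{-i}}{\langle w,u+se_i\rangle^2}\ge\frac{w_iM}{8k^2\mu}.$$
The two possible target probabilities of class $i$ at $z^u$ therefore differ by at least
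$$D=\frac{\gamma w_iM}{8k^2\mu}=c_k\frac{w_it}\mu .$$

The two squared errors of any prediction sum to at least $D^2/2$. By the total variation bound, the average of their expectations is at least $D^2/8$. Averaging over uniform $\tau$ and summing over $u$ gives
$$\max_\tau\mathbb E\,R_{Q^\tau}(\tilde h)\ge J\cdot\frac\mu{8J}\cdot\frac{D^2}8=c_k\frac{(w_it)^2}\mu .$$
Taking the supremum over admissible triples completes the proof. ∎

## D Proofs for Section 5

Write $m=m(\mu)$ and $t=\rho m_i$, with $0<\rho\le1$. The constraint in (3) becomes $nm_i\rho^2\le N(m,\rho m_i)$. The value is $\mu\rho^2$ whenever $q_i\ge\mu$. Changing the constraint by a constant factor changes the supremum by at most a constant factor, as one sees by rescaling $\rho$.

*Proof of Corollary 1.* Here $\mu\le q_{\min}$ and $m_j=\mu/w_j$. The constraint is weakest for the class with the smaller $m_i$, where it reads $n\mu\rho^3\lesssim w_{\max}$. The resulting value has order
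$$\mu\min\{1,(w_{\max}/(n\mu))^{2/3}\},$$
which increases with $\mu$. Take $\mu=q_{\min}$. ∎

*Proof of Corollary 2.* Let $\psi=(w_it)^2/\mu$ and $m_{\max}=\max_jm_j\le\min\{1,\mu/w_{\min}\}$. Omitting an index other than $i$ in $N$ gives
$$nt^{k+1}\le2^{k-1}m_i^2\,m_{\max}^{k-2}.$$
If $w_{\min}>0$, use $w_im_i\le\mu$ and $m_{\max}^{k-2}\le(\mu/w_{\min})^{(k-3)/2}$ to obtain
$$\psi^{(k+1)/2}\le2^{k-1}w_{\max}^{k-1}\,w_{\min}^{-(k-3)/2}/n .$$
This is the bound involving $\kappa$. In all cases, $\psi\le w_{\max}t^2/m_i$ and
$$(t^2/m_i)^{k-1}\le t^{k+1}/m_i^2\le2^{k-1}/n .$$
Hence $\psi\le2w_{\max}n^{-1/(k-1)}$, which is the other bound.

For the reverse inequality, take $i=1$ and $\mu=q_{[2]}\asymp w_{\min}$. Then $m_1\asymp1/\kappa$ and $m_j\asymp1$ for $j\ne1$. The constraint becomes $n\rho^{k+1}\lesssim\kappa^{k-1}$. The value has order $w_{\min}(\kappa^{k-1}/n)^{2/(k+1)}$, as required. ∎

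*Proof of Corollary 3.* Present classes have $m_j\asymp\mu$, and absent classes have $m_j\asymp1$. Only a present class $i$ gives a nonzero value, which has order $\mu\rho^2$. With $r'=\max\{r,1\}$,
$$N(m,\rho m_i)\asymp\rho^{-(k-1)}\mu^{-(r'-1)} .$$
We therefore maximize $\mu\rho^2$ subject to $\mu^{r'}\rho^{k+1}\lesssim1/n$ and $\mu,\rho\lesssim1$. This is a linear program in $(\log\mu,\log\rho)$. Its two vertices give $n^{-2/(k+1)}$ and $n^{-1/r'}$. ∎

*Proof of Corollary 4.* Here $m=k\mu p$, and the value is $\mu\rho^2$ for every class. The constraint is weakest for the rarest class. Since $\max_jp_j\asymp1$, it reads
$$n\mu\rho^{k+1}\lesssim\prod_j\frac{p_j}{p_{\min}} .$$
The resulting value increases with $\mu$. Take $\mu=1/k$. ∎

*Proof of Proposition 2.* Put $\check p_j=(B_j+1)/(n+1)$. Since $np_j\ge1$, the binomial moment formulas give $\mathbb E\check p_j^{-4}\le24p_j^{-4}$ and $\mathbb E(\check p_j-p_j)^4\le Cp_j^2/n^2$. For $q_j>0$, let $\zeta_j=\hat w_j/w_j$. Independence and Cauchy–Schwarz yield
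$$\mathbb E(\zeta_j-1)^2\le C\Big(\frac1{n_Qq_j}+\frac1{np_j}\Big)\le2C. \tag{11}$$
For $q_j=0$, both weights vanish, and we set $\zeta_j=1$.

Let $y=g_w\circ\hat h$. The forecast $g_{\hat w}\circ\hat h$ is the normalization of $\zeta\odot y$. Its $\ell_1$ distance from $y$ is therefore at most $2\sum_j|\zeta_j-1|y_j$. Also, $\mathbb E_Q\,y_j(Z)^2\le2q_j+2R_Q(y)$. It follows that
$$R_Q(g_{\hat w}\circ\hat h)\le2R_Q(y)+16k\sum_j(\zeta_j-1)^2\big(q_j+R_Q(y)\big).$$
The vector $\zeta$ is independent of $\hat h$. Taking expectations and applying (11) and Theorem 1(a) proves the claim. ∎
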